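# Fair Coin Flipping without Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party that quits an $n$-message coin-flipping protocol early can bias the other party's output. One-way functions hold the bias to $O(1/\sqrt n)$, and oblivious transfer holds it to the optimal $O(1/n)$. Does every improvement on $1/\sqrt n$ require public-key cryptography? Haitner, Makriyannis and Omri proved that it does when $n$ is constant, and left the general case open.

We give a negative answer relative to an oracle. In our oracle world, an efficient $n$-message protocol has bias $\mathrm{polylog}(n)/n$ against every quasi-polynomial-time adversary, while every key-agreement protocol is broken in quasi-polynomial time. In particular, no fully black-box construction obtains key agreement from nearly optimal coin flipping. The oracle adapts the ladder of hardness levels that Dwork, Kim, Reingold, Rothblum and Yona use to prove lower bounds for outcome indistinguishability.

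## 1 Introduction

Two people who distrust each other want to toss a coin by exchanging $n$ messages. Either may walk away when the toss is going badly, and the other must still output a bit. How much is the option to walk away worth?

Cleve [Cle86] showed that it is always worth a bias of $\Omega(1/n)$. One-way functions limit the bias to $O(1/\sqrt n)$ [ABCGM85, Cle86]. Moran, Naor and Segev [MNS09] reached $O(1/n)$ using oblivious transfer. Their result raised the question of whether public-key cryptography is needed to beat $1/\sqrt n$.

The evidence has pointed one way. Random oracles do not beat $1/\sqrt n$ [MW20], and neither does black-box public-key encryption [MW21]. Moreover, for *constant* $n$, bias below a small constant times $1/\sqrt n$ implies infinitely-often key agreement [HMO18]. We show that this implication fails, relative to an oracle, once $n$ grows with the security parameter.

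### 1.1 Fairness and the Prediction of Outcomes

The proof in [HMO18] predicts the parties' private bits from the public transcript, using the forecasters of [HNOSS18]. If the predicted bits are correlated, they yield a key. If they are independent, the attack of Cleve and Impagliazzo [CI93] biases the coin. Both the key agreement and the attack run the predictor. Its predictions must therefore fool distinguishers that have access to the predictor itself, with error below $1/\sqrt n$.

This is the requirement at the upper levels of the *outcome indistinguishability* hierarchy of Dwork et al. [DKRRY21], who show that it can be expensive. Their lower bound divides the population into thin slices, each harder than the last. A predictor that has mastered some slices can be exposed on the next, so the exponent of its running time grows as the error shrinks.

We build such a ladder inside a coin-flipping protocol. A cheater can climb only a few rungs, which together cover a tiny fraction of executions. An eavesdropper, however, needs to stand only one rung above the honest parties.

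### 1.2 Our Contributions

A protocol has *bias* $\varepsilon$ against an adversary if the honest party outputs 1 with probability $1/2\pm\varepsilon$. The adversary may deviate arbitrarily. Algorithms are uniform, and logarithms are base 2.

**Theorem 1.** *There is an oracle relative to which both of the following hold.*

1. *There is a polynomial-time coin-flipping protocol, with $n$ messages on security parameter $n$, such that for every integer $c\ge2$, every adversary running in time $2^{(\log n)^c}$ achieves bias $O((\log n)^{c+2}/n)$.*
2. *For every two-party protocol running in time quasi-polynomial in its security parameter $\kappa$, there is a quasi-polynomial-time eavesdropper that reads the messages and outputs a list. For all large $\kappa$, the probability that the parties output the same string and this string is not on the list is at most $1/\kappa$.*

The second item rules out key agreement, even for infinitely many $\kappa$. Indeed, we can repeat the protocol to get a $\kappa$-bit key, and membership in the list distinguishes that key from a uniform string. A polynomial-time reduction that calls this eavesdropper is a quasi-polynomial-time adversary, so we obtain the following.

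**Corollary 2.** *For every constant $\gamma>0$, there is no fully black-box construction of key agreement, or of infinitely-often key agreement, from $n$-message coin flipping with bias $n^{-1+\gamma}$.*

**Discussion.** To our knowledge, this is the first oracle world that beats $1/\sqrt n$ without oblivious transfer. The parties in Theorem 1 have the same oracle as the adversaries. The theorem thus also covers constructions that run an adversary's code, as the one in [HMO18] does. It excludes any relativizing proof that stays valid when "polynomial" is read as "quasi-polynomial."

We do not obtain a polynomial-time eavesdropper. We also make no claim about bias exactly $O(1/n)$, or about the unrelativized world.

### 1.3 Technical Overview

**The ladder.** Our oracle runs a version of the protocol of [MNS09]. The parties alternately receive backup bits. These are uniform until a hidden time $i^*$ and equal to the outcome from then on. A query at rung $\ell$ reveals the history of a session with some lag, and completely opens a small fraction of sessions. Each higher rung shortens the lag by one and opens a larger fraction.

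**One rung up.** Given the lagged history, the few bits still hidden are within a factor $1\pm\delta$ of uniform, where $\delta=\tilde O(1/n)$. Suppose the eavesdropper sees these bits with probability $\delta$, independently at each step. By discarding some of these sightings, she can make the parties' bits exactly independent given what she keeps. An argument in the style of [IR89, BM09] then finds the key.

**Reusing the rung.** Independent leaks cannot be placed in the oracle, since over $n$ steps they would destroy fairness. The real leak is persistent: a session is open at all steps or at none. An eavesdropper can fabricate old leaks from the lagged history, so she needs a real leak only for the last few steps of each session. The difficulty is that she must first discover how far each session has run, and this discovery itself uses the leaks.

We solve this by recursion on time. The eavesdropper rehearses the first half of her attack many times and collects the messages it is likely to find. She then performs that half afresh, using a small reserve of leaks. The fresh run is independent of the leaks used in rehearsal, so those can be used again for the second half. An attack with $S$ steps needs only $O(\log S)$ reserves.

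### 1.4 Broader Context and Related Notions

**The complexity of fairness.** Black-box limits on fair coin flipping were developed in [DLMM11, DMM14, MW20, MW21]. Those works show that certain primitives do not give fairness. Our separation runs in the opposite direction. The geometric choice of $i^*$ comes from [GHKL08]. Trading computation for earlier access to information recalls timed commitments [BN00], although our honest parties never need to outwork the adversary.

**Borrowed techniques.** We take the ladder from [DKRRY21]. Their distinguishers climb it through self-reductions, whereas ours climb it by making longer queries. Discarding information to create independence is the idea behind intrinsic information [MaW99]. Learning heavy queries is due to [IR89, BM09], and was extended to oracles with validity tests in [MMP14]. Lemma 10 is a form of reverse hypercontractivity [MOS13], proved by a coupling in the manner of Marton [Mar86]. Our recursion resembles Bennett's pebbling [Ben89].

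**Organization.**

- Section 2 defines the oracle.
- Section 3 proves fairness.
- Section 4 breaks key agreement given independent leaks.
- Section 5 simulates independent leaks from a persistent one.
- Section 6 completes the proof of Theorem 1.

## 2 A Ladder of Oracles

The oracle has an independent component for each parameter $n$ above a large constant. Set
$$k=\lceil\log n\rceil,\qquad h=\lceil\log k\rceil,\qquad w=h+2,\qquad \eta=\frac kn,\qquad \delta=\frac{32k^2}{n}.$$
Note that $\eta2^w\le\delta/4$. For each *level* $\ell\in\{1,\dots,h\}$, the *lag* is $\lambda_\ell=h+3-\ell$, which lies in $[3,w]$. Let $p_\ell=k^{\ell+2}/n$ for $\ell<h$, and let $p_h=1$.

**Sessions.** A *key* is an $n$-bit string and a *message* is a $4n$-bit string. A random function $H$ maps each key $x$, and each key–message pair $(y,m)$, to a message. Each pair of keys $(x,y)$ names a *session*, whose first two messages are $m_1=H(x)$ and $m_2=H(y,m_1)$. Each session has an independent *record* with three independent parts.

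- Uniform messages $m_3,\dots,m_n$.
- A time $i^*\ge2$ with $\Pr[i^*=j]=\eta(1-\eta)^{j-2}$, a uniform bit $o$, and bits $z_2,\dots,z_n$. These bits are independent and uniform for $j<i^*$, and $z_j=o$ for $j\ge i^*$.
- A *rank* in $\{1,\dots,h\}$, with $\Pr[\text{rank}\le\ell]=p_\ell$.

A *valid transcript* is a prefix $\tau=(m_1,\dots,m_t)$ of the messages of some session. Its *parent* is its prefix of length $t-1$. Call $n$ *good* if $x\mapsto H(x)$ and all the maps $y\mapsto H(y,H(x))$ are injective. This fails with probability $O(2^{-n})$.

**Queries.** Besides $H$, the oracle answers two kinds of queries. Both return $\bot$ if $n$ is not good or $\tau$ is invalid. Write $t=|\tau|$.

- $\mathsf{Next}(\mathsf{sk},\tau)$, for $t\ge2$, checks that $\mathsf{sk}=x$ if $t$ is even, and that $\mathsf{sk}=y$ if $t$ is odd. If so, it returns $z_t$ and, when $t<n$, also $m_{t+1}$. Otherwise it returns $\bot$.
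- $\mathsf{Peek}(\tau,1^s)$ confirms validity. Its level $\ell$ is the least positive integer with $s\le2^{k^\ell}$, capped at $h$. If $t\ge3$, it also returns:
  - (a) the bits $z_j$ with $j\le t-\lambda_\ell$, and the value $i^*$ if $i^*\le t-\lambda_\ell$;
  - (b) the rank, $i^*$ and all bits $z_j$, if the rank is at most $\ell$ (we say it *opens* the session);
  - (c) the bit $z_{n-1}$, if $t=n$.

A query is a *guess* if it contains a valid transcript with a message that the oracle has not yet returned in that position. The first such message must hit one of at most $2^n$ unseen uniform $4n$-bit strings. A union bound gives the following.

**Fact 3.** *Suppose an algorithm makes $1\le Q\le2^{n_0}$ queries with parameters $n\ge n_0$. Except with probability $O(Q2^{-n_0})$, all these parameters are good and none of these queries is a guess. This remains true if the algorithm is given all bits, times and ranks.*

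## 3 Fairness of the Protocol

Alice and Bob choose uniform keys $x$ and $y$ and send $m_1$ and $m_2$. For $2\le t<n$, the receiver of $m_t$ calls $\mathsf{Next}$, stores $z_t$ as its backup, and sends $m_{t+1}$. Both parties output $z_{n-1}$, which the last receiver obtains from $\mathsf{Peek}$. A party that detects a missing or invalid message outputs its latest backup, or a fresh random bit if it has none.

**Lemma 4.** *Let an adversary make at most $Q$ queries, where $n\le Q\le2^{n/2}$, with level at most $\ell$ on parameter $n$. Let $\mathcal E$ be an event determined by its view before the protocol starts. Then the honest output satisfies*
$$\bigl|\mathbb E[(\mathrm{out}-\tfrac12)\mathbf 1_{\mathcal E}]\bigr|\le\bigl(p_\ell+\eta+\tfrac1n\bigr)\Pr[\mathcal E]+O(Q2^{-n}).$$

*Proof.* At a cost of $O(Q2^{-n})$, pass to the game in which $n$ is good, guesses are rejected, and the adversary cannot use the honest key. If $m_1$ or $m_2$ is missing or invalid, the output is uniform. Otherwise these messages select a session whose record is independent of the adversary's view so far. We charge $p_\ell$ for the event that its rank is at most $\ell$, and assume otherwise.

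For $2\le t<n$, let $A_t$ be the event that $m_{t+1}$ is the first message the adversary fails to deliver. The output is then $z_{t-1}$, where $z_1$ denotes Bob's fresh bit. When it decides, the adversary has seen its own backups up to $z_t$, and lagged information up to index $t+1-\lambda_\ell\le t-2$. We compare the output with $o$.

- If $i^*<t$, the two are equal.
- If $i^*>t$, both are uniform given the adversary's view.
- Given $i^*\ge t$, this view is independent of whether $i^*=t$. Hence $\Pr[A_t\wedge i^*=t]\le\eta\Pr[A_t]$.

The events $A_t$ are disjoint, so together they contribute at most $\eta$. If the protocol completes, the output equals $o$ unless $i^*\ge n$. This has probability $(1-\eta)^{n-2}\le1/n$. ∎

## 4 Eavesdropping with Independent Leaks

Fix a two-party oracle protocol whose queries and communication have total length at most $T$, for large $T$. Local computation is unrestricted. At the price of a polynomial increase in $T$, we assume that the order and types of the parties' actions are fixed in advance. We also assume that each $\mathsf{Next}$ query is preceded by the $H$-query that checks its key.

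Let $n_0=(\log T)^5$. The eavesdropper, Eve, can tabulate every answer the parties might receive for parameters $n\le n_0$, using $2^{O(n_0)}$ queries. We condition on these answers and hard-wire them into the protocol. From now on $n_0<n\le T$.

For each $n$, let $\ell$ be the level of a query with $s=T$. Eve's *base queries* are $H$, $\mathsf{Next}$, and $\mathsf{Peek}$ at levels up to $\ell$, with one addition:

- if $\ell+1<h$, she may see part (a) of $\mathsf{Peek}$ at level $\ell+1$;
- if $\ell+1\ge h$, she may use all of $\mathsf{Peek}$ at level $h$.

A session is *closed* if no base query opens it. For closed sessions, write $\lambda=\lambda_{\ell+1}$.

In this section Eve has one more resource. She may request a *card* for a valid transcript of length $t\ge3$ in a closed session. With probability $\delta$, independently of everything else, the card shows $z_2,\dots,z_t$. Otherwise it is blank.

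**Proposition 5.** *There is an eavesdropper $\mathcal A$ that makes $\mathrm{poly}(T)$ base queries and card requests and outputs a list of at most $T^2$ strings. The probability that the parties agree on a string outside the list is $O(T^{-2})$. Moreover, $\mathcal A$ never requests the same card twice, and never requests a card in a session for which it has queried both keys.*

### 4.1 Removing the Correlation in One Session

Consider a closed session. Let $E_t$ be the event $i^*>t-\lambda$, and define
$$g_t(z_2,\dots,z_t)=2^{t-1}\Pr[z_2,\dots,z_t\mid E_t].$$
Given $E_t$, each value $j\in(t-\lambda,t]$ of $i^*$ has probability at most $\eta$, and so contributes at most $\eta2^{t-j}$ to $g_t$. If $i^*>t$, the bits are uniform. Therefore
$$1-\delta/4\le1-\lambda\eta\le g_t\le1+\eta2^\lambda\le1+\delta/4 .$$
Also $g_2=1$.

Let $\mu=(1-\delta/4)/(1+\delta/4)$ and $\pi_t=\mu\,g_{t-1}/g_t$. Then $1-\delta\le\mu^2\le\pi_t\le1$. Eve *filters* a non-blank card by keeping it with probability $(1-\pi_t)/\delta$, and otherwise recording it as blank. A filtered card is thus blank with probability exactly $\pi_t$.

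**Lemma 6.** *Condition on the lagged information at length $t$ and on the filtered cards for lengths $3,\dots,t$. Then $z_2,\dots,z_t$ are independent.*

*Proof.* If $E_t$ fails, the lagged information determines all the bits. Otherwise let $t_0$ be the length of the last card kept, or $2$ if there is none. The likelihood of the cards up to $t_0$ depends only on bits that Eve has seen. As a function of the unseen bits, the posterior is therefore proportional to
$$g_t\prod_{j=t_0+1}^t\pi_j=\mu^{t-t_0}g_{t_0}.$$
This does not depend on the unseen bits, so they are uniform. ∎

### 4.2 An Ideal Experiment

We first analyze an experiment in which Eve also learns who produced certain messages. Let $Q_A,Q_B,Q_E$ be the three sets of $H$-queries made so far. A query, or its key, is *private* if the query is not in $Q_E$. A participant *holds* a transcript of length one or two if one of its $H$-queries produced the last message of that transcript in that position.

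Eve reads the communication as it is sent. She maintains a prefix-closed set $\mathcal P$ of *public transcripts*, initially containing only the empty one. Each member of length one or two has a key *attached* to it, which Eve need not know. The attached keys name the record used for that session. Ties between keys are broken by any fixed rule. Eve has three operations.

- **Closure.** After every change, Eve repeats the following until nothing is new. She adds each transcript that she holds whose parent is in $\mathcal P$, attaching her key. She applies $\mathsf{Next}$ with her keys to members of $\mathcal P$ and adds the extensions. On each new member of length at least three, she makes the base $\mathsf{Peek}$ queries. If its session is closed and she lacks one of the keys, she also draws a filtered card.
- **Probe** of $\tau\notin\mathcal P$, whose parent is in $\mathcal P$. If $|\tau|\ge3$, the probe succeeds when $\tau$ agrees with the record. If $|\tau|\le2$, each party announces whether it holds $\tau$. The probe then succeeds if one does, and that party's key is attached. A successful probe adds $\tau$ to $\mathcal P$.
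- **Checkpoint.** While some query outside $Q_E$ lies in $Q_A\cup Q_B$ with probability at least $T^{-20}$ given her view, Eve makes that query.

Checkpoints occur before each query of a party, before each probe, and at the end. At the checkpoint before a party's $\mathsf{Next}$ or $\mathsf{Peek}$ query, Eve lists the *candidates*. These are the transcripts that have conditional probability at least $T^{-4}$ of being a prefix of the queried one. She probes them in order of length whenever a probe is allowed. There are at most $T^6$ probes in all, and we pad with idle steps to keep the schedule fixed.

A party's query on $\tau$ is *admissible* if each prefix of $\tau$ is in $\mathcal P$ or had its last message returned to that party in that position. In the ideal experiment, inadmissible queries are answered $\bot$. Admissible queries are answered from the record named by the attached keys, or by the party's own keys where none are attached.

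All conditional probabilities refer to this experiment, and are well defined by induction on time. Each checkpoint query finds a new element of $Q_A\cup Q_B$ with probability at least $T^{-20}$. Hence $\mathbb E|Q_E|\le T^{21}$.

Let $e,\alpha,\beta$ be the views of Eve, Alice and Bob at a checkpoint. The view $e$ contains only filtered cards. Call a party's view *sane* if:

1. no two distinct $H$-queries among its own and Eve's have the same answer; and
2. whenever it holds a member of $\mathcal P$ through a private query, it was the only announced holder of that member.

Call $(e,\alpha,\beta)$ *regular* if both views are sane and $Q_A\cap Q_B\subseteq Q_E$. Note that regularity allows a private query of Alice to collide with one of Bob.

**Lemma 7.** *For each $e$ there are functions $f_A,f_B$ such that $\Pr[e,\alpha,\beta]=f_A(\alpha)f_B(\beta)$ for every regular triple.*

*Proof.* Given $e$, each party's messages, announcements and admissibility decisions depend only on its own view. The coins are independent. So are the values of $H$ on the disjoint sets $Q_E$, $Q_A\setminus Q_E$ and $Q_B\setminus Q_E$. It remains to factor the probability of the observations made on each record.

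Suppose the session's prefix $(m_1,m_2)$ is not in $\mathcal P$. Eve has then observed nothing about its record. If both parties had accessed it, both would have queried $(y,m_1)$, so Eve would have too. Closure then forces $(m_1)\notin\mathcal P$. Hence both parties queried $x$, and so did Eve, which contradicts closure. So at most one party has accessed this record.

Now suppose the session is public, and let $t\ge2$ be the length of its longest transcript in $\mathcal P$. By sanity, any key that a party has for this session is an attached key. If one party has no private key for it, closure shows that all its admissible queries on the session lie in $\mathcal P$. Their answers are determined by $e$, so the factor involves only the other party.

Otherwise each party has exactly one private key. The party due to send $m_{t+1}$ can reach length $t+1$, and the other can reach only length $t$. If $t=2$, the second party has seen nothing of the record. If $t\ge3$, then $e$ determines parts (a) and (b) of all their $\mathsf{Peek}$ answers, since Eve's lag is shorter than theirs or she has opened the session. Part (c) is either in $e$ or is the sender's own bit $z_t$.

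Beyond $e$, then, one party has observed only even-indexed bits $z_j$ with $j\le t$, and the other only odd-indexed ones. The sender may also have seen $m_{t+1}$, which is independent of the bits. Given Eve's observations, the bits are known if the session is open, and independent by Lemma 6 if it is closed. So this factor splits as well. ∎

**Lemma 8.** *Call it a mishap if a party makes a private $H$-query that the other party has already made, or if two distinct $H$-queries receive the same answer. A mishap occurs with probability $O(T^{-18})$.*

*Moreover, fix a checkpoint, and let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$ given $e$. Then $(e,\alpha,\beta)$ and $(e,\alpha,\beta')$ are $O(T^{-18})$-close in statistical distance.*

*Proof.* Given $e$, the two copies share a private query with probability at most $T^{-19}$. Suppose they share none, and neither has had a mishap. Then all four combinations of an Alice view with a Bob view are regular. On the event that all four are regular, Lemma 7 shows that swapping $\beta$ and $\beta'$ preserves probability. The second claim therefore follows from the first.

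For the first claim, sound an *alarm* at the first checkpoint where the conditional probability of no mishap so far is below $1/2$. Consider a checkpoint before the alarm that precedes an $H$-query of Bob. Let $b$ be the conditional probability that this query repeats a private query of Alice and is the first mishap.

With probability at least $b/2-T^{-19}$, this happens and all four combinations are regular. After the swap, the next query of $\beta'$ is a private query of $\alpha$. That event has probability at most $T^{-20}$, because these views are independent given $e$. Hence $b=O(T^{-19})$. The same holds for Alice's queries.

By Markov's inequality, $|Q_E|\le T^{41}$ except with probability $T^{-20}$. So equal answers occur with probability $O(T^{-20})$. In total, a mishap precedes the alarm with probability $O(T^{-18})$.

Finally, when the alarm sounds, a mishap has already occurred with conditional probability above $1/2$. So the alarm is no more likely to precede a mishap than to follow one. ∎

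### 4.3 Returning to the Real Oracle

*Proof of Proposition 5.* The algorithm $\mathcal A$ follows the ideal strategy, stopping if it exceeds $T^{41}$ queries to $H$ or reaches an impossible view. It implements probes with $\mathsf{Peek}$. When a probed transcript of length at most two is valid, $\mathcal A$ records the more probable party as its only holder. At the end, it lists the strings that have conditional probability at least $T^{-2}$ of being Alice's output.

In the ideal experiment, Lemma 8 shows that the parties agree on an unlisted string with probability at most $T^{-2}+O(T^{-18})$.

Run the real and ideal experiments with the same randomness. By Fact 3 and Lemma 8, we may discard runs with a bad parameter, a mishap, or too many queries. We also discard runs with a guess, either by the two parties taken together or by all three participants taken together. The experiments can then diverge in only two ways.

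*A valid query is inadmissible.* Say it is Bob's. Some prefix $\tau'\notin\mathcal P$ has a last message that was not returned to Bob, so it was returned to Alice. Had $\tau'$ been a candidate, its prefixes would have been candidates too, and all their probes would have succeeded. So Bob's query extends a non-candidate that is among the at most $T$ transcripts returned to Alice. By Lemma 8, this has probability at most $T\cdot T^{-4}+O(T^{-18})$. The total over all queries is $O(T^{-2})$.

*Eve names the wrong holder.* At the checkpoint before a probe, let $q_A$ and $q_B$ be the conditional probabilities that Alice and Bob hold the transcript. It is not in $\mathcal P$, so both can hold it only after a mishap. Lemma 8 gives $\mathbb E[q_Aq_B]=O(T^{-18})$. The error probability is at most
$$\mathbb E\min(q_A,q_B)\le\sqrt{\mathbb E[q_Aq_B]}=O(T^{-9}).$$
The total over $T^6$ probes is $O(T^{-3})$. ∎

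## 5 Obtaining Independent Leaks from One Rung

We now replace cards by a persistent leak. A *marking with budget $K$* marks each closed session independently with probability $Kw\delta$, using the values of $w$ and $\delta$ for its parameter. For a valid $\tau$ of length $t\ge3$, the query $\mathsf{Look}(\tau)$ returns $z_2,\dots,z_t$ if the session is marked, and $\bot$ otherwise.

The *world* $W$ consists of the parties' execution and the whole oracle, except for the ranks of closed sessions. It determines the answers to all base queries. Markings are independent of $W$.

**Proposition 9.** *There is an algorithm that uses a marking with budget $O(\log T)$ and makes $2^{O(\log^4T)}$ base and $\mathsf{Look}$ queries. Jointly with $W$, its output is $O(T^{-2})$-close to that of $\mathcal A$.*

### 5.1 Rehearsing with a Single Marking

The next two lemmas show that one marking can reproduce any noticeable behavior of a slightly sparser, independent marking. A *$\zeta$-thinning* of a binary vector deletes each of its ones independently with probability $\zeta$.

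**Lemma 10.** *Let $u\in\{0,1\}^M$ have independent coordinates, and let $v$ be a $\zeta$-thinning of $u$, where $0<\zeta\le1/2$. Suppose $\Pr[v\in\mathcal G]\ge\theta$, where $0<\theta<1$. Put*
$$\Lambda=\ln(1/\theta),\qquad L=\lceil32\Lambda/\zeta\rceil,\qquad \rho=\tfrac14e^{-66\Lambda/\zeta}.$$
*Say that $v$ is near $\mathcal G$ if changing at most $L$ zeros to ones puts it in $\mathcal G$. Then, except with probability $\theta$ over $u$, we have $\Pr[v\text{ is near }\mathcal G\mid u]\ge\rho$.*

*Proof.* Let $\mathcal B$ be the set of exceptional $u$, and suppose $\Pr[u\in\mathcal B]\ge\theta$. Write $r_i=\Pr[u_i=1]$.

Draw $\bar u$ from the law of $u$ given $\mathcal B$, and $\bar v$ from the law of $v$ given $\mathcal G$, one coordinate at a time. Let $a_i$ and $b_i$ be their conditional probabilities of a one in coordinate $i$. Use the same uniform threshold for both draws.

Write $d$ for binary relative entropy. By the chain rule, $\sum_i d(a_i\|r_i)$ and $\sum_i d(b_i\|(1-\zeta)r_i)$ each have expectation at most $\Lambda$. Let $\Delta_i=\sqrt{b_i}-\sqrt{(1-\zeta)a_i}$. Since $d(a\|r)\ge(\sqrt a-\sqrt r)^2$,
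$$\mathbb E\sum_i\Delta_i^2\le4\Lambda .$$

If $b_i>a_i$, then $\Delta_i\ge\sqrt{b_i}-\sqrt{a_i}$ and $\Delta_i\ge\zeta\sqrt{b_i}/2$. Hence $b_i-a_i\le4\Delta_i^2/\zeta$. The expected number of coordinates with $\bar v_i>\bar u_i$ is thus at most $16\Lambda/\zeta$. By Markov's inequality, $\bar u\wedge\bar v$ is near $\mathcal G$ with probability at least $1/2$.

A one of $\bar u$ survives in $\bar u\wedge\bar v$ with conditional probability $c_i=\min(1,b_i/a_i)$. We have
$$a_i\,d(c_i\|1-\zeta)\le\frac{a_i(c_i-1+\zeta)^2}{\zeta(1-\zeta)}\le\frac{8\Delta_i^2}{\zeta}.$$
By the chain rule and convexity, the relative entropy of $(\bar u,\bar u\wedge\bar v)$ with respect to $(u,v)$ is at most $\Lambda+32\Lambda/\zeta\le33\Lambda/\zeta$.

Let $q=\Pr[u\in\mathcal B\text{ and }v\text{ is near }\mathcal G]$. Data processing gives $\frac12\ln(1/q)-\ln2\le33\Lambda/\zeta$, so $q\ge\rho$. But $q<\rho$ by the definition of $\mathcal B$, a contradiction. ∎

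**Lemma 11.** *Fix a world, a marking $v$, and a deterministic algorithm making at most $C$ base and $\mathsf{Look}$ queries. Using $v$ and $T^{O(L)}C$ queries, one can produce a list of runs of this algorithm with the following property. For every marking obtained by adding at most $L$ marks to $v$, the list contains the run under that marking, provided that run calls $\mathsf{Look}$ on at most $T$ sessions.*

*Proof.* Explore a tree of runs. When a run first looks at an unmarked session, branch on whether to add its mark. Drop branches that add more than $L$ marks or look at more than $T$ sessions.

To answer $\mathsf{Look}(\tau)$ on an added session, first obtain the bits up to index $|\tau|-\lambda$ by a base query. Drop the branch if they contradict a value assumed earlier. Then branch on the values of the remaining bits.

Every desired run appears, since a branch with correct values is never contradicted. On any branch, the wrong values in an added session lie among $w$ consecutive indices. A branch is determined by the positions of its added sessions in order of appearance, together with the set of wrong values in each. There are at most $(T\cdot T\cdot2^w+1)^L=T^{O(L)}$ possibilities. ∎

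### 5.2 The Recursive Simulation

Pad $\mathcal A$ to $S=2^D=\mathrm{poly}(T)$ steps, each a base query or a card request. Its *state* is its input and its history. Set $\zeta=1/(2D)$ and $\theta=1/(ST^4)$, and take $L$ and $\rho$ from Lemma 10.

The procedure $\mathsf{Sim}_d$ receives a state and simulates the next $2^d$ steps, using a marking with budget $K_d$. Here
$$K_0=1,\qquad K_{d+1}=\frac{K_d}{1-\zeta}+1,\qquad\text{so that}\quad K_D\le2(D+1).$$
The base case $\mathsf{Sim}_0$ answers a card request by thinning the mark to probability $\delta$.

A mark of probability $p$ can be split into independent marks whose probabilities sum to at most $p$. Indeed, the union of the new marks has probability at most $p$, so they can be sampled to vanish whenever the original does. We do this when a session is first looked at.

> **Algorithm 1: $\mathsf{Sim}_{d+1}$.**
>
> *Split.* Split the marking into a marking $u$ with budget $K_d/(1-\zeta)$ and, for each session, $w$ *reserve marks* of probability $\delta$, numbered $0,\dots,w-1$.
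>
> *Rehearse.* Repeat $\lceil1/(\rho\theta^2)\rceil$ times: choose fresh coins for $\mathsf{Sim}_d$ and a fresh $\zeta$-thinning of $u$, and apply Lemma 11 to $\mathsf{Sim}_d$ on the given state. The *pool* is the set of valid transcripts for which some resulting simulated run requests a card.
>
> *Perform.* Run $\mathcal A$ for $2^d$ steps from the given state, with fresh coins. If it requests a card for $\tau$ outside the pool, fail. Otherwise let $t^*$ be the greatest length of a pool transcript in the session of $\tau$.
> - If $|\tau|\le t^*-w$, obtain the bits by a base query on that longest transcript, and show them with probability $\delta$.
> - If not, show the bits exactly when reserve mark $t^*-|\tau|$ is set, obtaining them by $\mathsf{Look}$.
>
> *Continue.* Run $\mathsf{Sim}_d$ from the resulting state, with a fresh $\zeta$-thinning of $u$. Output all $2^{d+1}$ steps.

We add one convention. Suppose an invocation is about to look at a session for the first time, and both keys already appear among the $H$-queries of its input state or of its own computation, including subcalls. It then samples the mark itself and obtains the bits from $\mathsf{Next}$. This does not change its output distribution under a random marking.

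*Proof of Proposition 9.* The algorithm is $\mathsf{Sim}_D$. Each level of the recursion multiplies the number of queries by $T^{O(L)}/(\rho\theta^2)=2^{O(\log^3T)}$. This gives the query bound.

**The relevant sessions.** Call a session $(x,y)$ *relevant* if one of the parties queried $H(y,H(x))$. When the parameters are good, there are at most $T$ such sessions. The set $U$ of their transcripts then has size at most $T^2$.

Suppose Eve has a valid transcript of length at least three in an irrelevant session. Barring guesses, she obtained $m_2$ by querying $y$. The parties never saw $m_2$, so she also obtained $m_3$ herself, using $x$. She therefore has both keys.

Consider a state generated by $\mathcal A$. By Fact 3, each of the following has probability at most $\xi=2^{O(\log^4T)-n_0}$:

- $\mathcal A$ goes on to request a card outside $U$;
- $\mathsf{Sim}_d$, run from this state with an independent marking, looks at an irrelevant session.

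We absorb the probability of a bad parameter into $\xi$.

**The error recurrence.** Let $\varepsilon_d$ be the largest statistical distance, over blocks of $2^d$ steps, between the true block and the output of $\mathsf{Sim}_d$. The distance is taken jointly with $W$ and the true starting state. Then $\varepsilon_0=0$, and we claim that
$$\varepsilon_{d+1}\le2\varepsilon_d+2\xi+4\theta T^2. \tag{1}$$

Condition on $W$, the starting state, $u$ and the rehearsal. In the performance, each reserve mark is used at most once, since no card is requested twice. So, until it fails, the performance receives independent cards with the correct distribution. We can therefore couple it with a true run of the first half that is independent of $u$ and the pool, given $W$ and the starting state. The two agree unless the true run requests a card outside the pool.

The marking used in the continuation is independent of this true run. Hence the continuation contributes error at most $\varepsilon_d$. It remains to bound the probability that the true run leaves the pool.

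Fix $W$ and the starting state. For $\tau\in U$ and a marking $v$, let $F_\tau(v)$ be the probability, over its coins, that $\mathsf{Sim}_d$ looks only at relevant sessions and outputs a run that requests $\tau$. This depends only on the marks of relevant sessions. Call $\tau$ *likely* if $\mathbb E_vF_\tau(v)\ge2\theta$, where $v$ has budget $K_d$.

Averaging over $W$ and the state, the true run requests a transcript that is unlikely or outside $U$ with probability at most
$$\varepsilon_d+2\xi+2\theta T^2 .$$

Now let $\tau$ be likely. The set $\mathcal G=\{v:F_\tau(v)\ge\theta\}$ has probability at least $\theta$. By Lemma 10, except with probability $\theta$ over $u$, each thinning is near $\mathcal G$ with probability at least $\rho$. By Lemma 11, each repetition then puts $\tau$ in the pool with probability at least $\rho\theta$. So $\tau$ is missing from the pool with probability at most $\theta+e^{-1/\theta}\le2\theta$. A union bound over $U$ proves (1).

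Solving the recurrence gives $\varepsilon_D\le S(2\xi+4\theta T^2)=O(T^{-2})$. ∎

## 6 Barriers to Key Agreement

We first check that one rung of the ladder supplies the marking.

**Theorem 12.** *Let the queries and communication of a protocol have total length at most $T$, for large $T$. There is an eavesdropper whose queries have total length $2^{O(\log^5T)}$ and who outputs a list of $\mathrm{poly}(T)$ strings. Over the oracle and all coins, the parties agree on an unlisted string with probability at most $1/T$.*

*Proof.* By Propositions 5 and 9, it suffices to implement a marking with budget $K=O(\log T)$. Closed sessions exist only for parameters with $\ell+1<h$, and there $\log T\le k^\ell$. Given $W$, closed sessions have rank $\ell+1$ independently, with a known probability that is at least
$$p_{\ell+1}-p_\ell\ge\frac{k^{\ell+3}}{2n}\ge\frac{k^3\log T}{2n}.$$
The marking needs probability $Kw\delta=O(wk^2\log T/n)$. This is smaller, since $w=O(\log k)$ and $n>n_0$. So Eve obtains the marking and $\mathsf{Look}$ by thinning the sessions that open at level $\ell+1$.

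By the minimality of $\ell$, we have $k^\ell\le k\log T=O(\log^2T)$. Hence each of Eve's queries has length $2^{O(\log^2T)}$. The tabulation of small parameters dominates her cost. ∎

*Proof of Theorem 1.* Add a PSPACE-complete oracle. This changes none of the bounds above, which allow unrestricted local computation. Eve's conditional probabilities are ratios of sums of explicit rationals over views of quasi-polynomial length. With the added oracle, she therefore runs in quasi-polynomial time. There are countably many uniform machines, so it suffices to prove each item with probability one for a fixed machine.

For the second item, take $T\ge\kappa^3$ in Theorem 12. By Markov's inequality, the fraction of oracles on which Eve fails with probability above $1/\kappa$ is at most $\kappa^{-2}$. The Borel–Cantelli lemma finishes this item.

For the first item, with probability one, all large $n$ are good. The honest parties then always agree. By Hoeffding's inequality over the $2^{2n}$ records, with probability one their output is within $2^{-n/2}$ of uniform for all large $n$.

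Fix an adversary running in time $2^{(\log n)^c}$. Its queries on parameter $n$ have level at most $c$. Put
$$\varepsilon=p_c+\eta+1/n=O((\log n)^{c+2}/n).$$
Let $b(O)$ be its signed bias on the oracle $O$. Before the protocol starts, let the adversary estimate $b(O)$ from $n^4$ simulated executions. The estimate is within $1/n$ of $b(O)$, except with probability $2^{-n}$.

Let $\mathcal E$ be the event that the estimate exceeds $\varepsilon+2/n$. The actual execution uses fresh coins, so
$$\mathbb E[(\mathrm{out}-\tfrac12)\mathbf 1_{\mathcal E}]\ge(\varepsilon+1/n)\Pr[\mathcal E]-O(2^{-n}).$$
Comparing with Lemma 4 gives $\Pr[\mathcal E]\le2^{-n/2}$ for large $n$. Thus $b(O)>\varepsilon+3/n$ with exponentially small probability, and the same holds for $-b(O)$. The Borel–Cantelli lemma completes the proof. ∎
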